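# Asymptotic Normality of Constrained Kernel Regression by Second Moments

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A study that measures a response $Y$ and covariates $U=(X,Z)$ on a modest number of subjects can often be supplemented by an external source that records only $Y$ and $X$, sometimes only through a fitted regression. For parametric models, [1] turned such information into constraints on the likelihood. Dai and Shao [3, 4] carried this idea over to kernel regression: they adjust the fitted values to meet the constraints and then smooth a second time. Their main result, Theorem 2.1 of [3], is the pointwise asymptotic normality of this estimator and of its unconstrained version. Two-stage kernel smoothers with other kinds of auxiliary information appear in [2] and [10].

The proof in [3] splits the error into six terms and controls the random smoothing weights uniformly over the sample. It uses truncation, Bernstein's inequality and seven uniform limit statements. In this paper we use no uniform control of any random quantity. Both the second smoothing and the constraint are weighted averages of the first-step errors, and one lemma, proved with first and second moments, reduces each such average to a constant plus a sum of independent terms. Lyapunov's theorem then finishes the argument.

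The statement in [3] needs correction. We work at interior points, normalize by $\sqrt{nb^p}$, and impose a lower bound on the bandwidth $b$ in the undersmoothed case. For the unconstrained estimator we then obtain the limit stated in [3]. For the constrained estimator we obtain the stated variance and an explicit centering under one further condition. That condition holds if the kernel is bounded away from zero near the origin, or if the covariate density is bounded below on a support with Lipschitz boundary. **The bias formula of [3] for the constrained estimator is false in general**, already for a uniform design (Example 2.1). We prove it when the density is smooth across the boundary of its support and the kernel is bounded away from zero near the origin. When the density jumps at a Lipschitz boundary, we supply the missing term.

The ingredients are known. Expanding a random denominator, and bounding the remainder by noting that the estimator is a convex combination of responses, is a device of Collomb and of Doukhan and Lang [5]. The projection is that of Hoeffding [7], used for kernels depending on $n$ in [8]. The covering argument in Lemma 5.2 is standard [6]. Boundary layers of kernel smoothers, and the surface integrals they produce, are studied in [9, 11]. Our numbering and comparisons refer to the manuscript [3], since the full text of the journal version [4] was not available to us. As we recall it, [4] also projects a V-statistic, but still relies on uniform convergence rates.

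Section 2 states the results for external summary statistics, and Section 3 treats individual-level external data. The proofs are in the Appendix and the lemmas in Section 5. The main theorem needs only Section 4.1 and Lemma 5.1.

## 2 External Summary Statistics

### 2.1 Methodology

Let $(Y_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,U)$, where $U\in\mathbb R^p$ and $X$ consists of $q\le p$ components of $U$. Write $\mu(y)=E(Y\mid U=y)$ and $\sigma^2(y)=\operatorname{Var}(Y\mid U=y)$. For a kernel $\kappa$, let $\kappa_b(v)=b^{-p}\kappa(v/b)$. We set $0/0=0$. The first-step estimator, with bandwidth $l$, is

$$
\widehat\mu_K(y)=\sum_{j}\kappa_l(y-U_j)Y_j\Big/\sum_{j}\kappa_l(y-U_j).
$$

An independent sample of size $m$ from the distribution of $(Y,X)$ provides the least squares estimator $\widehat\beta$ of $\beta_0=\Sigma_X^{-1}E(XY)$, where $\Sigma_X=E(XX^\top)$. In this section, $g(x)=x$ and $\widehat h(x)=\widehat\beta^\top x$. Projecting the fitted values onto the constraint $\sum_i g(X_i)\{\widehat\mu_i-\widehat h(X_i)\}=0$ gives

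$$
\widehat\mu_i=\widehat\mu_K(U_i)+g(X_i)^\top\widehat\Sigma^{-1}\frac1n\sum_j g(X_j)\{\widehat h(X_j)-\widehat\mu_K(U_j)\},
\tag{1}
$$

where $\widehat\Sigma=n^{-1}\sum_jg(X_j)g(X_j)^\top$. This is the closed form (4) of [3], which is the estimator analyzed there. With $w_i=\kappa_b(u-U_i)/\sum_j\kappa_b(u-U_j)$, the constrained and double kernel estimators at $u=(x,z)$ are

$$
\widehat\mu_{CK}(u)=\sum_iw_i\widehat\mu_i,\qquad
\widehat\mu_{DK}(u)=\sum_iw_i\widehat\mu_K(U_i).
$$

### 2.2 Asymptotic Theory

Let $f$ be the density of $U$, and let $W$ have density $\kappa$. With $c$ and $\gamma$ as in (A4) below, the limit asserted in [3] is

$$
\sqrt{nb^p}\,\{\widehat\mu_t(u)-\mu(u)\}\to N\big(B_t(u),V(u)\big)\quad\text{in distribution},\qquad t=DK,\ CK,
\tag{2}
$$

where

$$
\begin{aligned}
A(u)&=E\{\tfrac12W^\top\nabla^2\mu(u)W+\nabla\mu(u)^\top WW^\top\nabla\log f(u)\},\\
B_{DK}(u)&=c^{1/2}(1+\gamma^2)A(u),\\
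B_{CK}(u)&=B_{DK}(u)-c^{1/2}\gamma^2x^\top\Sigma_X^{-1}E\{XA(U)\},\\
V(u)&=\frac{\sigma^2(u)}{f(u)}\int\Big\{\int\kappa(w-\gamma v)\kappa(v)\,dv\Big\}^2dw .
\end{aligned}
$$

The factor is printed in [3] as $\sqrt{nb}$, which is the right one only for $p=1$. We also need three nonrandom quantities: the smoothed density, the bias of the population smoother, and an average of that bias,

$$
f_l(y)=E\kappa_l(y-U),\qquad
\eta_l(y)=\frac{E[\kappa_l(y-U)\{\mu(U)-\mu(y)\}]}{f_l(y)},\qquad
\tau_l=E\{g(X)\eta_l(U)\}.
$$

**Theorem 2.1.** *Suppose that the following conditions hold.*

*(A1) $E|Y|^s<\infty$ for some $s>2+p/2$. The vector $U$ has compact support $\mathcal S$ and a nonsingular covariance matrix. Its density $f$ is bounded and has bounded second derivatives in the interior of $\mathcal S$. The point $u$ is interior to $\mathcal S$, and $f(u)>0$.*

*(A2) $\mu$ and $\sigma^2$ are Lipschitz on $\mathcal S$, and $\mu$ has bounded third derivatives.*

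*(A3) $\kappa$ is a bounded density, positive near the origin, with mean zero and finite third moments.*

*(A4) $b\to0$, $l/b\to\gamma\in(0,\infty)$ and $nb^{p+4}\to c\in[0,\infty)$. If $c=0$, then either $n^{1-2/s}b^p\to\infty$, or $nb^p\to\infty$ and $E(|Y|^s\mid U)$ is bounded.*

*(A5) $n=O(m)$.*

*Then (2) holds for $t=DK$. If in addition*

$$
E\{1/f_l(U)\}=O(1),\tag{R}
$$

*then*

$$
\widehat\mu_{CK}(u)=\widehat\mu_{DK}(u)-x^\top\Sigma_X^{-1}\tau_l+o_p\{(nb^p)^{-1/2}\}.
\tag{3}
$$

Since $\tau_l$ is not random, (3) shows that (2) holds for $t=CK$ if and only if

$$
\sqrt{nb^p}\;x^\top\Sigma_X^{-1}\big[\tau_l-l^2E\{XA(U)\}\big]\to0 .
$$

Thus, under these conditions, we obtain the conclusion of [3] whenever it is true.

Theorem 2.1 does not need the sixth moments, the polynomial bandwidths or the global lower bound on $f$ assumed in [3]. It makes explicit that $u$ is interior, and it has two conditions that [3] does not list.

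The first is the last sentence of (A4). Some lower bound on $b$ is necessary, since $nb^p\to0$ makes the left side of (2) tend to zero for $t=DK$. The proof in [3] uses a stronger bound in its Lemma 7.2.

The second is (R). By Lemma 5.2, it holds for every compact support if $\kappa$ is bounded away from zero near the origin, and so for every kernel in (A3) that is continuous there. It also holds for every kernel in (A3) if $f$ is bounded below on a support with Lipschitz boundary. The proof in [3] uses the stronger property that the estimated density is bounded below at all sample points. We make no claim about $\widehat\mu_{CK}$ when (R) fails.

It remains to evaluate $\tau_l$. In [3], $f$ is both smooth and bounded away from zero on a compact support. It cannot then be smooth on all of $\mathbb R^p$, so we treat two cases.

* **(S)** $f$ has bounded second derivatives on all of $\mathbb R^p$, and $\kappa$ is bounded away from zero near the origin.
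* **(J)** $f$ is bounded away from zero on $\mathcal S$, and $\mathcal S$ is the closure of an open set with Lipschitz boundary, such as a cube or any convex body.

In Theorems 2.2 and 3.1, smoothness on a support has its usual meaning: the function is the restriction of a function on the whole space with bounded derivatives up to the stated order.

**Theorem 2.2.** *Assume (A1)–(A3) and either (S) or (J), and let $g$ be continuous. Then, as $l\to0$, (R) holds and*

$$
\tau_l/l^2\to E\{g(X)A(U)\}+\Gamma .
$$

*Under (S), $\Gamma=0$. Under (J), with outward unit normal $\nu$ and surface measure $dS$,*

$$
\Gamma=-\int_{\partial\mathcal S}g\,f\;\nabla\mu^\top\Big\{\int_0^\infty E(W\mid \nu^\top W>-r)\,dr\Big\}\,dS .
\tag{4}
$$

*Consequently, for $g(x)=x$ and under (A4)–(A5),*

$$
\sqrt{nb^p}\,\{\widehat\mu_{CK}(u)-\mu(u)\}\to
N\big(B_{CK}(u)-c^{1/2}\gamma^2x^\top\Sigma_X^{-1}\Gamma,\ V(u)\big)\quad\text{in distribution}.
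$$

So (2) holds exactly as written under (S), and also under (J) when $c=0$ or $\nabla\mu$ vanishes on the boundary. In general, a boundary layer of width $l$ carries a bias of order $l$, and therefore contributes to $\tau_l$ at order $l^2$. Lemma 7.5 of [3] misses this because it applies the interior bias expansion at every sample point.

**Example 2.1 (Uniform Design).** Let $U=X$ be uniform on $[0,1]$, and let $Y=X+\epsilon$ with an independent standard normal $\epsilon$. Take $l=b=n^{-1/5}$, $m=n$, and the Gaussian kernel $\phi$ with distribution function $\Phi$. Every assumption of [3] holds. Also $A\equiv0$, so [3] asserts a limit with mean zero. But $\Sigma_X=1/3$, and (4) gives

$$
\Gamma=-\int_0^\infty\frac{\phi(r)}{\Phi(r)}\,dr=-\log2 .
$$

The limiting mean of $n^{2/5}\{\widehat\mu_{CK}(u)-\mu(u)\}$ is therefore $3u\log 2$ for every $u\in(0,1)$.

## 3 External Individual-Level Data

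When the external observations are available, [3] uses (1) with a general vector function $g$. Now $\widehat h$ is the external kernel regression estimator of $h(x)=E(Y\mid X=x)$, with kernel $\bar\kappa$ and bandwidth $\lambda$. The same argument gives the corrected form of Theorem 3.1 of [3].

**Theorem 3.1.** *Assume (A1)–(A5), either (S) or (J), $q<p$, and the following.*

*(A1′) $\Sigma_g=E\{g(X)g(X)^\top\}$ is nonsingular.*

*(A2′) $g$ is Lipschitz, and $h$ has bounded derivatives up to order three.*

*(A3′) $\bar\kappa$ satisfies (A3) and, in case (S), is bounded away from zero near the origin.*

*(A4′) $\lambda\asymp m^{-1/(q+4)}$.*

*Then $\sqrt{nb^p}\{\widehat\mu_{CK}(u)-\mu(u)\}$ converges in distribution to the normal law with variance $V(u)$ and mean*

$$
B_{DK}(u)-c^{1/2}\gamma^2g(x)^\top\Sigma_g^{-1}\big[E\{g(X)A(U)\}+\Gamma\big].
$$

The restriction $q<p$ is also needed in the proof in [3], where the rates in dimensions $q$ and $p$ are compared.

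## 4 Appendix

Throughout, $n$ is large and $C$ is a constant independent of $n$. Put

$$
N=nb^p,\qquad \mu_i=\mu(U_i),\qquad \epsilon_i=Y_i-\mu_i,\qquad \Delta_i=\widehat\mu_K(U_i)-\mu_i .
$$

By (A4), $N\to\infty$, $N\asymp nl^p$ and $\sqrt N b^2\to c^{1/2}$. We have $f_l\le C$ and $\kappa_l\le Cl^{-p}$. Also $f_l>0$ on $\mathcal S$, because $\kappa$ is positive near the origin. Since $\mu$ is bounded and Lipschitz, for $y\in\mathcal S$,

$$
E[\kappa_l(y-U)\{\mu(U)-\mu(y)\}^2]\le C\min\{f_l(y),l^2\},
\qquad
\eta_l(y)^2\le Cl^2/f_l(y).
\tag{5}
$$

The second bound follows from the first by the Cauchy–Schwarz inequality.

### 4.1 Proof of Theorem 2.1

**Step 1: Bias.** Choose a ball $D$ centered at $u$ whose closed double lies in the interior of $\mathcal S$ and in $\{f\ge f(u)/2\}$. For $y\in D$, the function

$$
F_y(w)=\{\mu(y+w)-\mu(y)\}f(y+w),
$$

taken to be zero when $y+w\notin\mathcal S$, is bounded. It differs from

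$$
f(y)\nabla\mu(y)^\top w+\tfrac12f(y)\,w^\top\nabla^2\mu(y)w+\nabla\mu(y)^\top ww^\top\nabla f(y)
$$

by at most $C|w|^3$. This follows from Taylor's formula for small $w$, and from boundedness otherwise. Similarly, $|f(y+w)-f(y)|\le C|w|$. Taking expectations at $w=-lW$ gives, uniformly on $D$,

$$
f_l=f+O(l),\qquad \eta_l=l^2A+O(l^3).
\tag{6}
$$

Let $\widehat f=n^{-1}\sum_i\kappa_b(u-U_i)$. Its mean tends to $f(u)$ and its variance is $O(1/N)$, so $\widehat f\to f(u)$ in probability. Write

$$
\widehat f\,\{\widehat\mu_{DK}(u)-\mu(u)\}
=\frac1n\sum_i\kappa_b(u-U_i)\{\mu_i-\mu(u)\}+\frac1n\sum_i\kappa_b(u-U_i)\Delta_i .
$$

The first average has mean $f_b(u)\eta_b(u)$ and, by (5), variance $O(b^2/N)$. Hence

$$
\frac1n\sum_i\kappa_b(u-U_i)\{\mu_i-\mu(u)\}=b^2f(u)A(u)+o_p(N^{-1/2}).
\tag{7}
$$

For the second average, note that $\Delta_i$ is a convex combination of the $Y_j-\mu_i$, with weights depending only on the covariates. Since $\mu$ and $\sigma^2$ are bounded,

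$$
E(|\Delta_i|\mid U_1,\dots,U_n)\le C.
\tag{8}
$$

The terms with $U_i\notin D$ therefore contribute at most $CP(u-bW\notin D)=O(b^3)$ in absolute mean. To the remaining terms apply Lemma 5.1 with $a(y)=\kappa_b(u-y)1_D(y)$. Its hypotheses hold because $f_l$ is bounded below on $D$. By (6) and continuity at $u$, $E\{a(U)\eta_l(U)\}=l^2f(u)A(u)+o(l^2)$. Thus

$$
\sqrt N\,\widehat f\,\{\widehat\mu_{DK}(u)-\mu(u)\}
=f(u)B_{DK}(u)+\frac{\sqrt N}{n}\sum_j\widetilde a(U_j)\epsilon_j+o_p(1).
\tag{9}
$$

**Step 2: Variance.** A change of variables gives

$$
L_n(w):=b^p\,\widetilde a(u-bw)=\{(\kappa\psi_n)*\kappa_{l/b}\}(w),
\qquad \psi_n(v)=(1_Df/f_l)(u-bv).
$$

By (6), $\psi_n$ is bounded and tends to $1$ pointwise. Hence $L_n$ is bounded and $\kappa\psi_n\to\kappa$ in $L^2$. Dilation is continuous in $L^1$, so $\kappa_{l/b}\to\kappa_\gamma$ in $L^1$. By Young's inequality, $L_n\to\kappa*\kappa_\gamma$ in $L^2$.

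The middle term of (9) is the sum of the independent centered variables $\xi_j=N^{-1/2}L_n\{(u-U_j)/b\}\epsilon_j$. Since $\sigma^2f$ is bounded and continuous at $u$,

$$
\sum_jE\xi_j^2=\int L_n(w)^2(\sigma^2f)(u-bw)\,dw\to f(u)^2V(u).
$$

Moreover,

$$
\sum_jE|\xi_j|^s\le CnN^{-s/2}=C(n^{1-2/s}b^p)^{-s/2}.
$$

This tends to zero if $c>0$, because $s>2+p/2$, and also under the first alternative in (A4). Under the second alternative, the sum is at most $CN^{1-s/2}\int L_n^s\to0$. Lyapunov's theorem and Slutsky's lemma now give (2) for $t=DK$.

**Step 3: The constraint.** By (1), with $\bar g=\sum_iw_ig(X_i)$,

$$
\widehat\mu_{CK}(u)-\widehat\mu_{DK}(u)
=\bar g^\top\widehat\Sigma^{-1}\Big[\frac1n\sum_ig(X_i)\{\widehat h(X_i)-\mu_i\}-\frac1n\sum_ig(X_i)\Delta_i\Big].
\tag{10}
$$

The first average equals

$$
\widehat\Sigma(\widehat\beta-\beta_0)+\frac1n\sum_iX_i(X_i^\top\beta_0-\mu_i).
$$

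This is $O_p(n^{-1/2})$, because $\widehat\beta-\beta_0=O_p(m^{-1/2})$ and the last summands are bounded with mean zero.

For the second average, (R) lets us apply Lemma 5.1 with $a$ equal to each component of $g$. Now $E\widetilde a(U)^2=O(1)$, so the sum of independent terms is $O_p(n^{-1/2})$. Therefore

$$
\frac1n\sum_ig(X_i)\Delta_i=\tau_l+o_p(N^{-1/2}).
\tag{11}
$$

Finally, (7) with the coordinate functions in place of $\mu$ gives $\bar g=x+O_p(N^{-1/2})$. Also $\widehat\Sigma=\Sigma_X+O_p(n^{-1/2})$, and $\tau_l=O(l)$ by (5) and (R). Substituting into (10) proves (3). ∎

### 4.2 Proof of Theorem 2.2

Condition (R) follows from Lemma 5.2. Define $F_y$ as above, but using the smooth extensions of $\mu$ and $f|_{\mathcal S}$; in case (S), use $f$ itself. The Taylor bound of Section 4.1 now holds for all $y\in\mathcal S$, and $|F_y(w)|\le C|w|$. Hence $f_l\eta_l=l^2fA+lJ_l+O(l^3)$ uniformly on $\mathcal S$, where

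$$
J_l(y)=-l^{-1}E\big[F_y(-lW)\,1\{y-lW\notin\mathcal S\}\big].
$$

By (R),

$$
\frac{\tau_l}{l^2}=\int_{\mathcal S}g\frac{f}{f_l}\,fA+\frac1l\int_{\mathcal S}g\frac{f}{f_l}J_l+O(l).
\tag{12}
$$

**Case (S).** Here $J_l=0$. The function $fA$ is continuous on $\mathcal S$ and vanishes where $f=0$, since $\nabla f=0$ at such points. So $fA$ is uniformly small on $\{f\le\varepsilon\}$ for small $\varepsilon$, while $\int_{\mathcal S} f/f_l=O(1)$. On $\{f>\varepsilon\}$, $f/f_l\to1$ uniformly. The first integral therefore tends to $E\{g(X)A(U)\}$.

**Case (J).** By Lemma 5.2, $f/f_l$ is bounded, and it tends to $1$ in the interior. So the first integral has the same limit. If $d(y)$ is the distance from $y$ to $\partial\mathcal S$, then

$$
|J_l(y)|\le CE\big[|W|1\{l|W|\ge d(y)\}\big]\le C\min\{1,l^2/d(y)^2\}.
$$

Points at a fixed distance from the boundary thus contribute $O(l)$ to the second term of (12). By a partition of unity, we may suppose that $g$ is a continuous function of $y$ supported in a small neighborhood where $\mathcal S$ lies below a Lipschitz graph. Let $e$ be the upward unit vector there.

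Substitute $y=\zeta-lte$, with $\zeta\in\partial\mathcal S$ and $t>0$. Then $dy=l\,\nu^\top e\,dt\,dS(\zeta)$ and $d(y)\ge lt/C$. The factor $l$ cancels, and the integrand is dominated by $C\min(1,t^{-2})$.

By Rademacher's theorem, the boundary has a tangent plane at almost every $\zeta$. At such a point put $r=t\nu^\top e$. Then $1\{y-lW\in\mathcal S\}\to1\{\nu^\top W>-r\}$ almost surely. Since $EW=0$, it follows that

$$
f_l(y)\to f(\zeta)P(\nu^\top W>-r),\qquad
J_l(y)\to-f(\zeta)\nabla\mu(\zeta)^\top E\big[W1\{\nu^\top W>-r\}\big].
$$

Dominated convergence and the substitution $dr=\nu^\top e\,dt$ give (4).

The last assertion of the theorem follows from Theorem 2.1, because $\sqrt N\,l^2\to c^{1/2}\gamma^2$. ∎

### 4.3 Proof of Theorem 3.1

Equations (10) and (11) remain valid. In probability, $\widehat\Sigma\to\Sigma_g$ and $\bar g\to g(x)$, the latter because $\sum_iw_i|U_i-u|=O_p(b)$. Theorem 2.2 gives the limit of $\sqrt N\tau_l$. The average of the bounded centered variables $g(X_i)\{h(X_i)-\mu_i\}$ is $O_p(n^{-1/2})$. Since $q<p$ and (A5) imply $\sqrt N\lambda^2\to0$, it suffices to prove

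$$
E|\widehat h(X)-h(X)|=O(\lambda^2).
$$

Let $\varphi$ be the density of $X$, let $\varphi_\lambda=\bar\kappa_\lambda*\varphi$, and let $\bar W$ have density $\bar\kappa$. Put

$$
\rho(y)=E[\{h(y-\lambda\bar W)-h(y)\}\varphi(y-\lambda\bar W)].
$$

At a fixed $y$ in the support of $X$, form $\Delta=\widehat h(y)-h(y)$, $R$ and $\delta$ from the external sample, as in Step 1 of Lemma 5.1. Then $\Delta=R+\delta\Delta$, $E\delta=0$ and $ER=\rho(y)/\varphi_\lambda(y)$. Both $R$ and $\delta$ have variance at most $C/\{m\lambda^q\varphi_\lambda(y)\}\le C\lambda^4/\varphi_\lambda(y)$. The analogue of (8) therefore gives

$$
E|\widehat h(X)-h(X)|\le E\frac{|\rho(X)|}{\varphi_\lambda(X)}+C\lambda^2\Big\{E\frac1{\varphi_\lambda(X)}\Big\}^{1/2}.
\tag{13}
$$

By Taylor's formula and $E\bar W=0$,

$$
|\rho(y)|\le C\lambda^2+C\lambda E\big[|\bar W|\,|\varphi(y-\lambda\bar W)-\varphi(y)|\big].
$$

Under (S), $\varphi$ is Lipschitz, so $|\rho|\le C\lambda^2$. Lemma 5.2(i) then shows that (13) is $O(\lambda^2)$.

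Under (J), apply Lemma 5.2(ii) to the product of $\bar\kappa$ and a Gaussian kernel on $\mathbb R^{p-q}$, and integrate out $z$. This gives $\varphi\le C\varphi_\lambda$. Next, $f$ is Lipschitz on $\mathcal S$, and the $\varepsilon$-neighborhood of $\partial\mathcal S$ has volume $O(\varepsilon)$ as $\varepsilon\to0$. Hence $\|f(\cdot-w)-f\|_1\le C|w|$, and $\varphi$ inherits this bound. So $|\rho|$ has integral $O(\lambda^2)$ over the support of $X$, and (13) is again $O(\lambda^2)$. ∎

## 5 Two Lemmas

**Lemma 5.1.** *Assume (A1)–(A4). Let $a=a_n$ be nonrandom functions on $\mathcal S$ such that*

$$
|a|\le C(1+l^{-p}f_l),\qquad E\{|a(U)|/f_l(U)\}\le C .
\tag{14}
$$

*Put $\widetilde a(v)=E\{a(U)\kappa_l(U-v)/f_l(U)\}$. Then $E\widetilde a(U)^2\le CE\{a(U)^2/f_l(U)\}$, and*

$$
\frac1n\sum_ia(U_i)\Delta_i=E\{a(U)\eta_l(U)\}+\frac1n\sum_j\widetilde a(U_j)\epsilon_j+o_p(N^{-1/2}).
$$

*Proof.* Write $a_i=a(U_i)$ and $k_{ij}=\kappa_l(U_i-U_j)/f_l(U_i)$.

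**Step 1: Removing the denominator.** Put

$$
R_i=\frac1n\sum_jk_{ij}(Y_j-\mu_i),\qquad \delta_i=1-\frac1n\sum_jk_{ij}.
$$

The definition of $\widehat\mu_K$ says that $R_i=(1-\delta_i)\Delta_i$. Hence

$$
\Delta_i-R_i=\delta_i\Delta_i=\delta_iR_i+\delta_i^2\Delta_i .
\tag{15}
$$

Let $E_1$ denote expectation given $U_1$, and let $t=1/\{Nf_l(U_1)\}$. Then $1/n\le Ct$ and $k_{1j}/n\le Ct$ for all $j$, while $E_1k_{1j}=1$ for $j\ne1$. Given $U_1$, the summands of $\delta_1$ are independent, as are those of $R_1$. Their conditional means are $(1-k_{11})/n$ and $(1-1/n)\eta_l(U_1)$, and both conditional variances are at most $C(t+t^2)$.

If $t\le1$, these facts and (5) give

$$
E_1\delta_1^2\le Ct,\qquad E_1R_1^2\le Ct(1+Nl^2).
$$

By (15), (8) and the Cauchy–Schwarz inequality,

$$
E_1|\Delta_1-R_1|\le Ct(1+l\sqrt N).
$$

The same bound holds if $t>1$, since $E_1|\Delta_1|+E_1|R_1|\le C(1+t)$. Thus, by (14),

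$$
E\Big|\frac1n\sum_ia_i(\Delta_i-R_i)\Big|\le C(N^{-1}+lN^{-1/2})=o(N^{-1/2}).
$$

**Step 2: Projection.** We have $n^{-1}\sum_ia_iR_i=n^{-2}\sum_{i,j}H_{ij}$, where $H_{ij}=a_ik_{ij}(Y_j-\mu_i)$. Since $|a|\le Cl^{-p}$, condition (14) gives

$$
E|H_{11}|\le Cl^{-p},\qquad EH_{12}^2\le Cl^{-p}E\{a(U)^2/f_l(U)\}\le Cl^{-2p}.
$$

In particular, the diagonal terms contribute $O_p(1/N)$.

Let $O_i=(Y_i,U_i)$ and $\theta=EH_{12}=E\{a(U)\eta_l(U)\}=O(1)$. For $i\ne j$, the variables

$$
H_{ij}-E(H_{ij}\mid O_i)-E(H_{ij}\mid O_j)+\theta
$$

have mean zero given either observation. They are therefore uncorrelated across distinct unordered pairs, and their second moments are at most $EH_{12}^2$. So they too contribute $O_p(1/N)$.

For $r=1,2$, set $\pi_r(U_r)=E\{a_1k_{12}(\mu_2-\mu_1)\mid U_r\}$. Then $E\pi_r=\theta$, $E(H_{12}\mid O_1)=\pi_1(U_1)$ and $E(H_{12}\mid O_2)=\pi_2(U_2)+\widetilde a(U_2)\epsilon_2$. Consequently,

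$$
\frac1n\sum_ia_iR_i=\frac{n-1}{n}\Big[\theta+\frac1n\sum_j\widetilde a(U_j)\epsilon_j+\sum_{r=1}^2\frac1n\sum_j\{\pi_r(U_j)-\theta\}\Big]+O_p(1/N).
\tag{16}
$$

Because $E\{\kappa_l(U_1-U_2)\mid U_r\}\le\sup f$, the Cauchy–Schwarz inequality gives, for any function $T$ of $(U_1,U_2)$,

$$
E\big[E\{\kappa_l(U_1-U_2)T\mid U_r\}^2\big]\le CE\{\kappa_l(U_1-U_2)T^2\}.
$$

Taking $T=a_1/f_l(U_1)$ and $r=2$ proves the stated bound on $E\widetilde a(U)^2$, which is $O(l^{-p})$. Taking $T=a_1(\mu_2-\mu_1)/f_l(U_1)$ and using (5) and (14) gives

$$
E\pi_r(U)^2\le CE\Big[\frac{a(U)^2}{f_l(U)^2}\min\{f_l(U),l^2\}\Big]\le C(1+l^{2-p}).
$$

Each average involving $\pi_r$ in (16) thus has variance at most $C(l^p+l^2)/N=o(1/N)$. The bracket in (16) is $O_p(1)$, so dropping the factor $(n-1)/n$ costs $O_p(1/n)$. ∎

**Lemma 5.2.** *(i) If $\kappa$ is bounded away from zero near the origin, then (R) holds for every compactly supported density, in any dimension.*

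*(ii) Under (J), for any kernel that is positive near the origin, $\inf_{\mathcal S}f_l$ is bounded away from zero as $l\to0$.*

*Proof.* (i) Suppose that $\kappa(v)\ge\kappa_0>0$ for $|v|\le r$. Cover the support by $O(l^{-p})$ disjoint cubes $Q$ of diameter $rl$. For $y\in Q$, we have $f_l(y)\ge\kappa_0l^{-p}P(U\in Q)$. So each cube contributes at most $l^p/\kappa_0$ to $E\{1/f_l(U)\}$.

(ii) Let $B$ be a ball about the origin on which $\kappa>0$. A Lipschitz domain satisfies a uniform interior cone condition. Hence, for some $\omega>0$, all small $l$ and all $y\in\mathcal S$, the set $\{v\in B:y-lv\in\mathcal S\}$ has volume at least $\omega$. Choose $\kappa_0>0$ such that $\{v\in B:\kappa(v)<\kappa_0\}$ has volume at most $\omega/2$. Then $f_l(y)\ge\tfrac12\kappa_0\omega\inf_{\mathcal S}f$. ∎
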